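# Lifting Real Algebraic Sets to Remove Spurious Generalized Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a real polynomial and $M$ the smooth part of an equidimensional real algebraic set of dimension $d\ge1$. The bifurcation values of $f|_M$ can be located by lifting $M$ to a nonsingular algebraic set and computing generalized critical values there. The outcome depends on the lift and may contain spurious values. We prove that there always exists a lift, which is a trivial torus bundle over $M$, whose generalized critical values are exactly the critical values and the bifurcation values of $f|_M$. If $d\ne5$, no lift by a proper submersion gives fewer values. If $d\le4$, a finite covering can replace the torus bundle. The fibers cannot be omitted in general. An explicit polynomial on $\mathbb R^2$ is a trivial fibration but has an asymptotic critical value on every one-sheeted lift, and in dimension 9 the same can happen on every lift with finite fibers.

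**Keywords** Generalized critical value, bifurcation set, real algebraic set, Nash function, polynomial optimization.

## 1 Introduction

Let $V\subset\mathbb R^n$ be an equidimensional real algebraic set of dimension $d\ge1$, let $M=\mathrm{Reg}(V)$ be its smooth part, and let $f\in\mathbb R[X_1,\dots,X_n]$. This paper concerns the finite lists of candidates from which symbolic algorithms select the infimum
$$\inf_{x\in M}f(x).$$

For a smooth function $f$ on a submanifold $X\subset\mathbb R^q$, let $\|df(z)\|$ be the norm of its differential on $T_zX$, and let $K_0(f,X)$ be its set of critical values. The set of asymptotic critical values is
$$K_\infty(f,X)=\{c\in\mathbb R\mid \exists z_l\in X,\ \|z_l\|\to\infty,\ f(z_l)\to c,\ \|z_l\|\,\|df(z_l)\|\to0\}.$$
When $X$ is closed, the set of generalized critical values is $K(f,X)=K_0(f,X)\cup K_\infty(f,X)$.

The bifurcation set $B(f,X)$ consists of the values having no neighborhood over which $f$ is a topologically trivial fibration, the empty fiber being allowed. A finite infimum always belongs to it. For closed $X$, Rabier [1] proved that
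$$B(f,X)\subset K(f,X).\tag{1}$$
For a polynomial on a nonsingular algebraic set, the right-hand side is finite and computable [2, 3]. This is the starting point of the optimization algorithms in [4, 5].

The manifold $M$ need not be closed. Wang, Yang and Zhi [6] showed that (1) can then fail, even if one adds the values obtained from sequences converging to $\mathrm{Sing}(V)$. To capture $B(f,M)$, they pass to
$$\widetilde V=\{(x,t)\in V\times\mathbb R\mid (h_1(x)^2+\dots+h_p(x)^2)\,t=1\},$$
where $h_1,\dots,h_p$ define $\mathrm{Sing}(V)$. They also use variants involving powers of $t$. Such choices change the metric at infinity, and so they can change the list of candidates. We ask whether some choice makes the list exact.

**Definition 1.1** A *lift* of $M$ is a nonsingular equidimensional real algebraic set $W\subset\mathbb R^q$ together with a polynomial mapping $\pi:W\to M$ which is a proper surjective submersion. We write $\widetilde f=f\circ\pi$. The lift is *exact* for $f$ if
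$$K(\widetilde f,W)=K_0(f,M)\cup B(f,M).$$

A lift changes neither the infimum nor the critical values. It is *one-sheeted* if $\pi$ is a diffeomorphism. The set $\widetilde V$ is a one-sheeted lift, and it remains one after a polynomial change of coordinates or after regular functions are adjoined as new coordinates.

The inclusion (1) is known to be strict for some polynomials on $\mathbb R^2$ [7], and $K_\infty$ is known to depend on the coordinates [8]. Smaller supersets of the bifurcation set are obtained from the tangencies between the fibers and large spheres [9, 10], and Dias and Tibăr [11] refine them by varying the center of the spheres. Exact descriptions, which use topological tests, are available for fibers of dimension one [7, 12, 13] and two [14]. We know of no earlier result that makes the generalized critical values themselves exact for arbitrary $f$ and $M$. The following example shows that re-embedding $M$ cannot achieve this.

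**Example 1.2** Let $M=\mathbb R^2$ and
$$f(x,y)=y\Big(\big((xy-1)^2-y\big)^2+y^4\Big).\tag{2}$$
We will see that $f$ is one component of a diffeomorphism of $\mathbb R^2$, so it has no critical values and no bifurcation values. Nevertheless, $0\in K_\infty(\widetilde f,W)$ for every one-sheeted lift $W$.

**Main contributions.**

- For every $f$ and $M$ there is an exact lift which is a trivial torus bundle over $M$. If $d\le4$, there is one which is a trivial finite covering (Theorem 3.5).
- If $d\neq5$, every lift satisfies $K(\widetilde f,W)\supset K_0(f,M)\cup B(f,M)$ (Theorem 3.6). In these dimensions exact lifts are therefore optimal, and Rabier's theorem has an algebraic converse (Corollary 3.7).
- The least number of sheets of an exact lift for (2) is two (Theorem 4.1). There is an example with $d=9$ for which no lift with finite fibers is exact (Theorem 4.5).

Theorem 3.5 is an existence result. We claim neither degree bounds nor an algorithm for finding the lift.

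Several ideas come from elsewhere. The study of the cobordism between two radii in a family goes back to Lê and Ramanujam [15] and King [16]. Shiota [17] used $h$-cobordisms to distinguish Nash structures on a smooth manifold. In the smooth category, Meigniez [18] studied when a submersion becomes a bundle after multiplication by a Euclidean space.

**Outline of the paper.** Section 2 collects the known results that we need. Section 3 constructs exact lifts and proves their optimality for $d\ne5$. Section 4 treats the two examples.

## 2 Preliminaries

Nash means smooth and semi-algebraic. We use curve selection, the semi-algebraic Sard theorem and Puiseux expansions freely. We also use the fact that a continuous semi-algebraic function on a closed semi-algebraic set has polynomial growth. See [19] for all of these.

Throughout, $X\subset\mathbb R^q$ is a closed Nash submanifold of pure positive dimension, $f$ is a Nash function on $X$, and $X_t=f^{-1}(t)$.

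**Definition 2.1** A *control function* is a proper semi-algebraic $C^1$ function $\rho:X\to[1,\infty)$. We set
$$\Sigma(\rho)=\{z\in X\mid df\wedge d\rho=0\},\qquad \Delta(\rho)=(f,\rho)(\Sigma(\rho))\subset\mathbb R^2,$$
$$S(\rho)=\{c\in\mathbb R\mid\exists z_l\in\Sigma(\rho),\ \rho(z_l)\to\infty,\ f(z_l)\to c\}.$$

The set $\Delta(\rho)$ is closed. If $\rho$ is Nash, then $\dim\Delta(\rho)\le1$ by Sard's theorem, so $S(\rho)$ is finite. The sets $\Delta(\rho)$ and $S(\rho)$ do not change when $f$ and $\rho$ are pulled back by a proper surjective Nash submersion. The next lemma is standard; compare [10, 11].

**Lemma 2.2** (i) *Let $I$ be an open interval of regular values of $f$, and let $\rho\ge1$ be any smooth function on $f^{-1}(I)$. Suppose that $(f,\rho):f^{-1}(I)\to I\times\mathbb R$ is proper, and is a submersion wherever $\rho\ge R$. Then $f$ has a smooth trivialization over $I$ which preserves $\rho$ on $\{\rho\ge R\}$. In particular, $B(f,X)\subset K_0(f,X)\cup S(\rho)$ for every Nash control function $\rho$.*

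(ii) *If a Nash control function satisfies $\|z\|\,\|d\rho(z)\|\le C\rho(z)$, then $S(\rho)\subset K_\infty(f,X)$. This applies to $\rho=1+\|z\|^2$.*

*Proof* (i) A partition of unity gives a vector field $\xi$ with $df(\xi)=1$ everywhere and $d\rho(\xi)=0$ near $\{\rho\ge R\}$. By properness, its flow trivializes $f$.

(ii) Let $c\in S(\rho)$. Choose a semi-algebraic $C^1$ curve $z(r)\in\Sigma(\rho)$, defined for large $r$, with $\rho(z(r))=r$ and $f(z(r))\to c$. Along this curve $df=\lambda(r)\,d\rho$, where $\lambda(r)=\frac{d}{dr}f(z(r))=o(1/r)$. Hence $\|z\|\,\|df\|\le Cr|\lambda(r)|\to0$. ∎

**Theorem 2.3** (Approximation [20, Theorem II.4.1]) *Let $g$ be a semi-algebraic $C^1$ function on $X$, and let $\varepsilon$ be a positive continuous semi-algebraic function. There is a Nash function $g_1$ with $|g_1-g|+\|dg_1-dg\|<\varepsilon$.*

**Theorem 2.4** (Nash triviality [21], [22, Theorem I]) *Let $Y$ be a Nash manifold with boundary, and let $g$ be a proper Nash mapping of $Y$ onto an open interval. If $g$ and $g|_{\partial Y}$ are submersions, then $g$ has a Nash trivialization.*

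**Theorem 2.5** (Artin–Mazur [19, Theorem 8.4.4]) *If $X$ is connected and $g$ is a Nash function on $X$, there is a Nash mapping $g_1:X\to\mathbb R^r$ such that the graph of $(g,g_1)$ is an open subset of a nonsingular irreducible real algebraic set.*

**Theorem 2.6** (Mostowski [23]; see [19, §2.7]) *Given two disjoint closed semi-algebraic subsets of a Euclidean space, there are polynomials $P_i$ and everywhere positive polynomials $Q_i$ such that $\sum_{i=1}^m P_i\sqrt{Q_i}$ is positive on the first set and negative on the second.*

A compact smooth cobordism $(Y;L,L')$, possibly empty or disconnected, is an *$h$-cobordism* if $L\subset Y$ and $L'\subset Y$ are homotopy equivalences. It is a *product* if it is diffeomorphic to $(L\times[0,1];L\times0,L\times1)$.

**Theorem 2.7** *Let $(Y;L,L')$ be an $h$-cobordism.*

(i) *The cobordism $Y\times(S^1)^5$ is a product.*

(ii) *If $\dim Y\le3$, then $Y$ is a product.*

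(iii) *If $\dim Y\ne4$, then $Y\setminus L'$ is diffeomorphic to $L\times[0,\infty)$.*

Part (i) combines the product formula for Whitehead torsion [24] with the $s$-cobordism theorem [25]. In dimension three, (ii) follows from [26, Theorem 10.2] and the Poincaré conjecture [27]. For $\dim Y\ge5$, part (iii) is due to Stallings [28].

## 3 Main Results

We first show that, up to critical values, the set $S(\rho)$ of any Nash control function is the set of generalized critical values of a lift. We then construct a control function for which this set is the desired one.

### 3.1 From Control Functions to Lifts

**Proposition 3.1** *Let $\rho$ be a Nash control function, and let $X^{(N)}\subset\mathbb R^{q+1}$ be the graph of $\rho^N$. For all large integers $N$,*
$$K(f,X^{(N)})=K_0(f,X)\cup S(\rho).$$

*Proof* The critical values on $X$ and on $X^{(N)}$ are the same. The function $r\mapsto\max\{\|z\|\mid\rho(z)\le r\}$ is semi-algebraic, so $\|z\|\le C\rho(z)^N$ for large $N$. On $X^{(N)}$ the function $\rho^N$ is a coordinate, so its differential has norm at most one. Lemma 2.2(ii) gives
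$$S(\rho)=S(\rho^N)\subset K_\infty(f,X^{(N)}).$$

For the opposite inclusion, put
$$\delta(z)=\min\{1,\ \mathrm{dist}((f,\rho)(z),\Delta(\rho))\}.$$
Where $\delta(z)>0$, let $\xi(z)\in T_zX$ be the shortest vector with $df(\xi)=1$ and $d\rho(\xi)=0$. Its norm is a continuous semi-algebraic function on the closed set $\{(z,u)\mid u\delta(z)=1\}$, and so has polynomial growth there. Thus, for all large $N$,
$$\|\xi\|\le C'(\rho/\delta)^N.$$
The vector $(\xi,0)$ is tangent to $X^{(N)}$. At the point $\widetilde z=(z,\rho(z)^N)$ we therefore have
$$\|\widetilde z\|\,\|df(\widetilde z)\|\ge\frac{\rho(z)^N}{\|\xi(z)\|}\ge\frac{\delta(z)^N}{C'}.$$
If $\|\widetilde z_l\|\to\infty$ and $f(z_l)\to c\notin S(\rho)$, then $\rho(z_l)\to\infty$ and $\liminf\delta(z_l)>0$. Hence $c\notin K_\infty(f,X^{(N)})$. ∎

The graph of a Nash function is usually not an algebraic set. The next lemma repairs this at the price of introducing fibers.

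**Lemma 3.2** *Let $g$ be a Nash function on $X$, and let $e\in\{0,1\}$. There are an integer $k$ and a nonsingular equidimensional real algebraic set $W\subset X\times\mathbb R^r$ which is Nash diffeomorphic over $X$ to $X\times(S^e)^k$, and on which the pull-back of $g$ is a coordinate.*

*Proof* Apply Theorem 2.5 to each component of $X$, and make the resulting algebraic sets disjoint by means of one more coordinate. We obtain a nonsingular equidimensional algebraic set $Z$ and an open subset $X'\subset Z$ which is the graph over $X$ of a Nash mapping with first component $g$. Since $X$ is closed, so is $X'$.

By Theorem 2.6, some function $\sum_{i=1}^mP_i\sqrt{Q_i}$ is positive on $X'$ and negative on $Z\setminus X'$. Define $W\subset Z\times(\mathbb R^{e+1})^{m+1}$ by
$$\|\tau_i\|^4=Q_i(z)\quad(1\le i\le m),\qquad \|\tau_0\|^2=\sum_{i=1}^mP_i(z)\|\tau_i\|^2.$$
These equations have no real solution over $Z\setminus X'$. Over $X'$, each $\tau_i$ ranges over a sphere whose radius is a positive Nash function. The differentials of the equations in the variables $\tau_i$ are independent at every solution, so $W$ is nonsingular. ∎

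### 3.2 Modifying a Control Function

Fix a Nash control function $\rho_0\ge2$ and a value $c\notin K_0(f,X)$. Choose $R\ge2$ greater than all critical values of $\rho_0|_{X_c}$.

On each side of $c$, and close to it, $\Delta(\rho_0)$ is a finite union of graphs of functions of $t$. As $t\to c$, each function either converges to a number less than $R$ or grows like a negative power of $|t-c|$. Put
$$a(t)=|t-c|^{-1/j},\qquad b(t)=|t-c|^{-j}.$$
For a large integer $j$ and a small interval $I\ni c$ of regular values, we have $b>a>R+4$ on $J=I\setminus\{c\}$, and
$$\Delta(\rho_0)\cap\big(I\times[R,\infty)\big)\subset\{(t,r)\mid t\in J,\ a(t)<r<b(t)\}.\tag{3}$$
On $f^{-1}(J)$ define
$$\phi=\frac{\rho_0-a(f)}{b(f)-a(f)},\qquad \mathcal Y=\{0\le\phi\le1\},\qquad Y_t=\mathcal Y\cap X_t.$$
The set $\mathcal Y$ is closed in $f^{-1}(I)$, because $a(t)\to\infty$ as $t\to c$. By (3), $Y_t$ is a compact cobordism from $L_t=X_t\cap\{\phi=0\}$ to $L'_t=X_t\cap\{\phi=1\}$. By Theorem 2.4, the family $\mathcal Y$ is Nash trivial over each component of $J$. We call the $Y_t$ the *cobordisms at $c$*.

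**Lemma 3.3** *If $c\notin K_0(f,X)\cup B(f,X)$, then the cobordisms at $c$ are $h$-cobordisms.*

*Proof* We use the following formal fact twice. If $A_1\subset A_2\subset A_3\subset A_4$, and both $A_1\subset A_3$ and $A_2\subset A_4$ are homotopy equivalences, then all the inclusions in the chain are homotopy equivalences.

It suffices to consider $t$ close to $c$. Let $\Phi_t:X_c\to X_t$ be the homeomorphisms given by a trivialization, with $\Phi_c=\mathrm{id}$. Write $E_t^r=X_t\cap\{\rho_0\ge r\}$. The inclusion $E_t^{r'}\subset E_t^r$ is a homotopy equivalence whenever $[r,r']$ contains no critical value of $\rho_0|_{X_t}$. Since $\rho_0$ is proper and the trivialization is a homeomorphism, for $t$ close to $c$ we have
$$\Phi_t(E_c^{R+3})\subset E_t^{R+2}\subset\Phi_t(E_c^{R+1})\subset E_t^R.\tag{4}$$
All these inclusions are therefore homotopy equivalences. In particular, if $L=X_c\cap\{\rho_0=R+3\}$, then $\Phi_t:L\to E_t^R$ is one.

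By (3), the set $\mathcal C=f^{-1}(I)\cap\{R\le\rho_0\le R+4\}$ is a trivial bundle over $I\times[R,R+4]$ with fiber $L$. For $s$ between $c$ and $t$, the mappings $\Phi_s|_L$ form a homotopy in $\mathcal C$. Hence $\Phi_t:L\to\mathcal C\cap X_t$ is a homotopy equivalence, and so is $\mathcal C\cap X_t\subset E_t^R$. Now $E_t^R$ is obtained from $Y_t$ by attaching collars, and $\mathcal C\cap X_t$ is a deformation retract of the collar along $L_t$. It follows that $L_t\subset Y_t$ is a homotopy equivalence.

Since $\Phi_t$ and its inverse are proper, there are large numbers $r_1,r_2$ with
$$E_t^{r_2}\subset\Phi_t(E_c^{r_1})\subset E_t^{b(t)}\subset\Phi_t(E_c^{R+1}).$$
Again all the inclusions are homotopy equivalences. Together with (4), this shows that $E_t^{b(t)}\subset E_t^R$ is a homotopy equivalence. Hence so is $L'_t\subset Y_t$. ∎

**Proposition 3.4** *Let $F\subset S(\rho_0)\setminus K_0(f,X)$ be a set of values at which all the cobordisms are products. Then there is a Nash control function $\rho$ with*
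$$K_0(f,X)\cup S(\rho)=K_0(f,X)\cup\big(S(\rho_0)\setminus F\big).$$

*Proof* Take disjoint intervals $I$, as above, around the finitely many points $c\in S(\rho_0)\setminus K_0(f,X)$. We change $\rho_0$ inside the corresponding sets $\mathcal Y$ to obtain a $C^1$ function $\rho_1$, and then approximate.

Write $d'$ for the differential along the fibers of $f$. Call two covectors *compatible* if no convex combination of them is zero. After any necessary shrinking of $I$, let $\chi:\mathbb R\to[0,1]$ be a semi-algebraic $C^1$ function with compact support in $I$ which equals 1 near $c$.

*Step 1: Removing a value $c\in F$.* Fix $t_0$ in a component of $J$. The product structure gives a smooth function on $Y_{t_0}$ without critical points, equal to $1/3$ on $L_{t_0}$ and to $2/3$ on $L'_{t_0}$. Approximate it in the $C^1$ topology by a polynomial, and transport the polynomial by a Nash trivialization.

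Doing this on both components of $J$, we obtain a Nash function $\psi:\mathcal Y\to(1/4,3/4)$ such that $d'\psi$ never vanishes and is compatible with $d'\phi$ along each $\partial Y_t$. The last property survives the transport because $d'\phi$ is always an inward conormal along $L_t$ and an outward conormal along $L_t'$.

The points where compatibility fails form a semi-algebraic set which meets each $Y_t$ in a compact subset of $\{0<\phi<1\}$. After shrinking $I$, we can thus choose $\delta(t)=|t-c|^l<1/4$ so that compatibility holds wherever $\phi\le\delta(f)$ or $\phi\ge1-\delta(f)$.

Let $\omega$ be a nondecreasing semi-algebraic $C^1$ function, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Put
$$\beta=\omega\Big(\frac{\phi}{\delta(f)}\Big)\,\omega\Big(\frac{1-\phi}{\delta(f)}\Big),\qquad\theta=(1-\beta)\phi+\beta\psi.$$
Then
$$d'\theta=\Big(1-\beta+\frac{\partial\beta}{\partial\phi}(\psi-\phi)\Big)d'\phi+\beta\,d'\psi.\tag{5}$$
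Where $\phi\le\delta(f)$, both $\partial\beta/\partial\phi$ and $\psi-\phi$ are nonnegative. Where $\phi\ge1-\delta(f)$, both are nonpositive. In these regions the two coefficients in (5) are nonnegative and have sum at least one, so $d'\theta\ne0$. Elsewhere $\theta=\psi$. Thus $d'\theta$ vanishes nowhere on $\mathcal Y$, and $\theta=\phi$ near its boundary.

On $\mathcal Y$, set
$$\rho_1=\rho_0+\chi(f)\,(b(f)-a(f))\,(\theta-\phi).$$
When $f$ is close to $c$, this equals $a(f)+(b(f)-a(f))\theta$, so $d'\rho_1\ne0$ there.

*Step 2: Keeping a value $c\notin F$.* Since $c\in S(\rho_0)$, on at least one side of $c$ every $Y_t$ contains a point with $0<\phi<1$. On $\mathcal Y$, set
$$\rho_1=\rho_0+\chi(f)\,|f-c|^{-l}\phi^2(1-\phi)^2.$$
The maximum of $\phi^2(1-\phi)^2$ on $Y_t$ is a positive semi-algebraic function of $t$ on that side. For large $l$, and $t$ close to $c$ on that side, we therefore have
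$$\max_{Y_t}\rho_1>b(t)+2,\qquad \rho_1\le b(t)\ \text{ on }\partial Y_t.\tag{6}$$

Put $\rho_1=\rho_0$ outside the sets $\mathcal Y$. On each $\mathcal Y$ we have $\rho_1\ge a(f)$, and the support of the modification is compact over every compact set of values not containing $c$. Hence $\rho_1\ge2$ is a control function, and the modification at $c$ affects no other value of $S$. By Step 1 and (3),
$$S(\rho_1)\subset S(\rho_0)\setminus F.$$

*Step 3: Approximation.* Consider the open semi-algebraic neighborhood
$$\Omega=\{z\in X\mid \mathrm{dist}((f,\rho_1)(z),\Delta(\rho_1))<1/\rho_1(z)\}$$
of $\Sigma(\rho_1)$, where the distance to the empty set is $+\infty$. If $z_l\in\Omega$ tends to infinity and $f(z_l)\to c$, then $c\in S(\rho_1)$. Apply Theorem 2.3 to $\rho_1$ with
$$\varepsilon=\min\Big\{1,\ \frac{\|df\wedge d\rho_1\|+\mathrm{dist}(z,X\setminus\Omega)}{1+\|df\|}\Big\}.$$
We obtain a Nash control function $\rho$ with $\Sigma(\rho)\subset\Omega$, so that $S(\rho)\subset S(\rho_1)$.

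Finally, let $c$ be one of the values in Step 2. Since $|\rho-\rho_1|<1$, (6) shows that the maximum of $\rho$ on $Y_t$ exceeds $b(t)$ and is attained at an interior point. This point lies in $\Sigma(\rho)$. Letting $t\to c$ gives $c\in S(\rho)$. ∎

### 3.3 Exact Lifts

We return to $M=\mathrm{Reg}(V)$ and a polynomial $f$. Identify $M$ with the closed Nash manifold $\widetilde V$, taking $h_1=1$ if $V$ is nonsingular. Put $\rho_0=2+\|z\|^2$ on $\widetilde V$.

**Theorem 3.5** *Let $V$ be an equidimensional real algebraic set of dimension $d\ge1$, let $M=\mathrm{Reg}(V)$, and let $f$ be a polynomial.*

(i) *There is an exact lift which is Nash diffeomorphic over $M$ to $M\times(S^1)^k$ for some $k$.*

(ii) *If $d\le4$, there is an exact lift which is a trivial finite covering of $M$.*

*In both cases $\pi$ is a coordinate projection.*

*Proof* For (i), let $T=(S^1)^5\subset\mathbb R^{10}$ and $e=1$. For (ii), let $T$ be a point and $e=0$. Put $X=\widetilde V\times T$, pull back $f$ and $\rho_0$ to $X$, and set
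$$F=S(\rho_0)\setminus\big(K_0(f,M)\cup B(f,M)\big).$$
For $c\in F$, the cobordisms $Y_t\subset\widetilde V$ at $c$ are $h$-cobordisms of dimension $d-1$, by Lemma 3.3. The corresponding cobordisms in $X$ are $Y_t\times T$, which are products by Theorem 2.7.

Lemma 2.2(i) gives $B(f,M)\subset K_0(f,M)\cup S(\rho_0)$. Proposition 3.4 therefore yields a Nash control function $\rho$ on $X$ with
$$K_0(f,M)\cup S(\rho)=K_0(f,M)\cup B(f,M).$$

By Lemma 3.2, there is a nonsingular algebraic set $W_0\cong X\times(S^e)^m$ on which $\rho$ is a coordinate. Passing to $W_0$ changes neither $K_0$ nor $S(\rho)$. The graph $W$ of $\rho^N$ over $W_0$ is again a nonsingular algebraic set. For large $N$ it is an exact lift, by Proposition 3.1. ∎

For one-sheeted lifts the next theorem is just (1). For general lifts it needs a proof, since (1) only gives the triviality of $\widetilde f$.

**Theorem 3.6** *If $d\neq5$, then every lift satisfies $K_0(f,M)\cup B(f,M)\subset K(\widetilde f,W)$.*

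*Proof* Let $c\notin K(\widetilde f,W)$. Then $c$ is a regular value of $f|_M$, and $c\notin B(\widetilde f,W)$ by (1). Use the notation of Section 3.2 on $\widetilde V$. Lemma 3.3, applied to the control function $\rho_0\circ\pi$ on $W$, shows that $\pi^{-1}(Y_t)$ is an $h$-cobordism.

Over each component of $M$, the mapping $\pi$ is a bundle with nonempty fibers. Every mapping $(D^i,\partial D^i)\to(Y_t,L_t)$, $i\ge0$, can thus be lifted, deformed into $\pi^{-1}(L_t)$ relative to the boundary, and projected back. The same holds for $L'_t$. Hence $Y_t$ is an $h$-cobordism.

By (3), the set $E=\{\phi\ge0\}$ is a smoothly trivial bundle over each component of $J$. Its fiber is $Y_t$ with an open collar attached along $L'_t$. By Theorem 2.7(iii), this fiber is diffeomorphic to $L_t\times[1,\infty)$. The last coordinate gives a smooth function $\psi:E\to[1,\infty)$ such that $(f,\psi):E\to J\times[1,\infty)$ is proper, $d'\psi\ne0$, and $\psi=1$ exactly on $\{\phi=0\}$.

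Choose a smooth $\delta:J\to(0,1/4)$ so small that $d'\phi$ and $d'\psi$ are compatible where $\phi\le\delta(f)$. With a smooth version of $\omega$, put $\beta=\omega(\phi/\delta(f))$ and $\theta=(1-\beta)\phi+\beta\psi$. Formula (5) again gives $d'\theta\ne0$.

Define $\rho=a(f)+(b(f)-a(f))\theta$ on $E$, and $\rho=\rho_0$ on the rest of $f^{-1}(I)$. This function is smooth. Since $\rho\ge a(f)$ on $E$, the mapping $(f,\rho)$ is proper over all of $I$. By (3), it is a submersion wherever $\rho\ge R$. Lemma 2.2(i) gives $c\notin B(f,M)$. ∎

**Corollary 3.7** *Let $d\ne5$. Among the sets $K(\widetilde f,W)$, where $W$ ranges over all lifts of $M$, there is a smallest one, namely $K_0(f,M)\cup B(f,M)$. In particular, $f|_M$ is a trivial fibration near a regular value $c$ if and only if $c\notin K_\infty(\widetilde f,W)$ for some lift $W$.*

**Remark 3.8** The hypothesis $d\ne5$ is used only to apply Theorem 2.7(iii). We do not know whether it can be removed from Theorem 3.6.

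## 4 Lifts with Finite Fibers

In the proof of Theorem 3.5, the fibers make a Nash function algebraic, and they turn $h$-cobordisms into products. We show that each of these tasks meets a real obstruction.

### 4.1 One Sheet Is Not Enough

**Theorem 4.1** *Let $M=\mathbb R^2$ and let $f$ be the polynomial (2).*

(i) *There is a Nash function $g$ such that $(f,g):\mathbb R^2\to\mathbb R^2$ is a diffeomorphism. Hence $K_0(f,M)=B(f,M)=\emptyset$.*

(ii) *There is an exact lift with two sheets.*

(iii) *For every one-sheeted lift $W$, we have $0\in K_\infty(\widetilde f,W)$.*

Write
$$w=xy-1,\qquad v=w^2-y,\qquad A=v^2+y^4,$$
so that $f=yA$. We have $A=1$ on $\{y=0\}$, and so $A>0$ everywhere. On $\{y\ne0\}$ we use the coordinates $(\kappa,y)$, where $\kappa=w/\sqrt{|y|}$. In these coordinates,
$$f=y^3(\kappa^2-\operatorname{sign}y)^2+y^5.$$
Consequently $(f,\kappa)$ is a diffeomorphism of $\{y\ne0\}$ onto $(\mathbb R\setminus\{0\})\times\mathbb R$.

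For $t>0$, consider the arc
$$C_t=\{f=t,\ |\kappa|\le2\},$$
which is parametrized by $\kappa$. On it, $0<y\le t^{1/5}$ and $|w|\le2\sqrt y$. Hence $x=(1+w)/y$ tends to infinity uniformly on $C_t$ as $t\to0^+$.

Call a semi-algebraic function $\rho$ on $\mathbb R^2$ *separated* if there is a nonzero polynomial $P$ with
$$(u-\rho(p))\,P(p,u)\ge0\quad\text{for all }(p,u)\in\mathbb R^2\times\mathbb R.\tag{7}$$
The argument below is in the spirit of the sign obstructions to polynomial separation in [29].

**Lemma 4.2** *If $\pi:W\to\mathbb R^2$ is a one-sheeted lift, then $\rho=1+\|\pi^{-1}\|^2$ is separated.*

*Proof* The set $W$ is connected and nonsingular, and hence irreducible. Its complex Zariski closure $W_{\mathbb C}$ is an irreducible surface with real locus $W$, and $\pi:W_{\mathbb C}\to\mathbb C^2$ is generically finite. For generic $p$, the characteristic polynomial of $1+\sum z_i^2$ over $\mathbb R(x,y)$ specializes to
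$$\prod_{z\in W_{\mathbb C},\ \pi(z)=p}\Big(u-1-\sum_i z_i^2\Big).$$
If $p$ is real, exactly one of the points $z$ is real, and the others occur in conjugate pairs. For real $u$, the product is thus $u-\rho(p)$ times a nonnegative number. Multiplying by the square of a common denominator gives a polynomial $P$ which satisfies (7) generically, and hence everywhere by continuity. ∎

**Lemma 4.3** *No separated function is strictly monotone along $C_t$ for all small $t>0$.*

*Proof* Suppose that $\rho$ is such a function, and let $P$ satisfy (7).

We first parametrize the parts of $C_t$ near $\kappa=-1$ and $\kappa=1$ by a single formula. Let $U(\zeta)$ be the analytic solution of $U+\zeta U^5=1$ with $U(0)=1$. For $\mu\ne0$ and small $s>0$, put $U=U(s^2\mu^{-10})$ and define $p(s,\mu)=(x,y)$ by
$$y=s^2\mu^{-2}U,\qquad w=s\mu^{-1}\sqrt{U+s\mu^3},\qquad x=\frac{1+w}{y}.$$
Both $x$ and $y$ are Laurent series in $s$ with coefficients in $\mathbb R[\mu,\mu^{-1}]$. They converge for small $s>0$, locally uniformly in $\mu\neq0$. Substitution gives
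$$v=s^3\mu,\qquad f=s^8,\qquad \kappa=\operatorname{sign}\mu+\tfrac12s|\mu|^3+O(s^2).\tag{8}$$
Thus $p(s,\mu)\in C_{s^8}$ for small $s$.

Put $\alpha_0(s)=\rho(p(s,-1))$ and $\alpha_1(s)=\rho(p(s,1))-\alpha_0(s)$. These are semi-algebraic germs, and hence convergent Puiseux series. Strict monotonicity gives $\alpha_1(s)\ne0$. By semi-algebraicity, the limit
$$\ell(\mu)=\lim_{s\to0^+}\frac{\rho(p(s,\mu))-\alpha_0(s)}{\alpha_1(s)}\in[-\infty,+\infty]$$
exists for every $\mu\ne0$.

By (8), the order along the arc puts the negative $\mu$ before the positive $\mu$, and within each group it is the order of increasing $|\mu|$. The function $\ell$ is nondecreasing for this order, with $\ell(-1)=0$ and $\ell(1)=1$. Its one-sided limits therefore exist and satisfy
$$\ell(0^-)\le0\le\ell(-\infty)\le\ell(0^+)\le1\le\ell(+\infty).\tag{9}$$

Now consider
$$G(s,\mu,\eta)=\alpha_1(s)\,P\big(p(s,\mu),\ \alpha_0(s)+\alpha_1(s)\eta\big).$$
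This is a Puiseux series in $s$ with coefficients in $\mathbb R[\mu,\mu^{-1},\eta]$. It is not zero. Indeed, by (8) the argument of $P$ is an injective semi-algebraic function of $(s,\mu,\eta)$, so it maps nonempty open sets to sets of dimension three.

Let $G_0(\mu,\eta)\ne0$ be the coefficient of the lowest power of $s$. Letting $s\to0^+$ in (7), we obtain
$$\operatorname{sign}(\eta-\ell(\mu))\,G_0(\mu,\eta)\ge0\qquad(\mu\ne0,\ \eta\ne\ell(\mu)).\tag{10}$$
Let $\mu^kH(\eta)$, with $H\ne0$, be the term of $G_0$ of lowest degree in $\mu$. Letting $\mu\to0^\pm$ in (10), we find that for all but finitely many $\eta$,
$$\operatorname{sign}(\eta-\ell(0^+))=\operatorname{sign}H(\eta)=(-1)^k\operatorname{sign}(\eta-\ell(0^-)).$$
By (9), the number $\ell(0^+)$ is finite. The left-hand side changes sign there, and hence $\ell(0^-)=\ell(0^+)$.

The number $\ell(-\infty)$ is also finite. The same argument with the term of highest degree in $\mu$ gives $\ell(+\infty)=\ell(-\infty)$. Now (9) yields $1\le\ell(-\infty)\le\ell(0^+)\le0$, a contradiction. ∎

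*Proof of Theorem 4.1* (i) The Nash function $1+w\sqrt A$ vanishes on $\{y=0\}$. Hence
$$g=\frac{1+w\sqrt A}{f}$$
extends to a Nash function on $\mathbb R^2$. On $\{y\ne0\}$ we have $g=(1+\kappa\sqrt{|f|})/f$, so $(f,g)$ maps this set diffeomorphically onto $(\mathbb R\setminus\{0\})\times\mathbb R$. On $\{y=0\}$ we have $f=0$, $df=dy$ and $g=3x+1$. Thus $(f,g)$ is a bijective local diffeomorphism.

(ii) The nonsingular surface $W_0=\{(x,y,\tau)\mid\tau^4=A\}$ has two sheets, and $\sqrt A=\tau^2$ on it. The function $g$ is regular on $W_0$, because
$$g=\frac{1+w\tau^2}{yA}=\frac{(1-w^2A)/y}{A(1-w\tau^2)}.$$
Here $(1-w^2A)/y$ is a polynomial, and the last denominator equals 2 on $\{y=0\}$.

The regular function $\rho=1+f^2+g^2$ is a control function on $W_0$ with $\Sigma(\rho)=\{g=0\}$, so $S(\rho)=\emptyset$. The graph of $\rho^N$ is a nonsingular algebraic set. For large $N$ it is an exact lift, by Proposition 3.1.

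(iii) Suppose that $0\notin K_\infty(\widetilde f,W)$, and put $\rho=1+\|\pi^{-1}\|^2$. By Lemma 2.2(ii), $0\notin S(\rho)$. The arcs $C_t$ tend to infinity, so $df\wedge d\rho\ne0$ on $C_t$ for all small $t>0$. Then $\rho$ is strictly monotone along these arcs, contrary to Lemmas 4.2 and 4.3. ∎

**Remark 4.4** A regular function $P_1/P_2$ on $\mathbb R^2$ is separated, with $P=P_2(P_2u-P_1)$. For the polynomial (2), Lemma 4.3 therefore gives $0\in S(\rho)$ for every regular control function $\rho$. So the spurious value also survives if the Euclidean distances in [11] are replaced by arbitrary proper polynomials.

### 4.2 Finitely Many Sheets Are Not Enough

**Theorem 4.5** *There are a nonsingular real algebraic set $M$ of dimension 9 and a linear function $f$ such that $K_0(f,M)=B(f,M)=\emptyset$, while $0\in K_\infty(\widetilde f,W)$ for every lift $W$ with finite fibers.*

*Proof* Milnor [30] proved that $L=L(7,1)\times S^4$ and $L'=L(7,2)\times S^4$ are $h$-cobordant but not diffeomorphic. Let $Y$ be an $h$-cobordism between them.

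The lens space $L(7,1)$ bounds a disc bundle over $S^2$. The product of this bundle with $S^4$ is a compact simply connected manifold $D_0$ with boundary $L$. Put $D_1=D_0\cup_LY$, and give the double $Z$ of $D_1$ the structure of a compact Nash manifold [19, Chapter 14]. After a small isotopy, we may assume that $D_i=\{u_i\ge0\}$, where $u_i$ is a polynomial on $Z$ with regular value 0. Consider
$$X=\{(p,t)\in Z\times\mathbb R\mid u_1(p)>0,\ \max(u_0(p),t)>0\},\qquad f(p,t)=t.$$
The fiber $X_t$ is $\operatorname{int}D_0$ for $t\le0$, and $\operatorname{int}D_1$ for $t>0$.

We claim that $f$ is a trivial fibration. By Theorem 2.7(iii), $\operatorname{int}D_1$ is a slightly shrunken copy $D'$ of $D_0$ with $L\times[-1,\infty)$ attached, in such a way that $\operatorname{int}D_0=D'\cup(L\times[-1,0))$. Thus $X=(D'\times\mathbb R)\cup(L\times\Omega)$, where
$$\Omega=\{(\sigma,t)\mid\sigma\ge-1,\ \text{and }(\sigma<0\text{ or }t>0)\}.$$
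Multiply $\partial/\partial\sigma$ by a positive smooth function, equal to 1 near $\sigma=-1$, so that it becomes forward complete on $\Omega$. Its flow trivializes $\Omega$ over the $t$-axis. Hence $X\cong\operatorname{int}D_0\times\mathbb R$ over $\mathbb R$. In particular, $X$ is simply connected.

The function $h=u_1\cdot\big(u_0+t+\sqrt{u_0^2+t^2}\big)$ is positive and Nash on $X$, and it vanishes on the frontier of $X$. The graph of $1/h$ is therefore a closed Nash embedding of $X$. Lemma 3.2 with $e=0$ gives a nonsingular algebraic set $M$ which consists of finitely many copies of $X$, and on which $f$ is a coordinate. We have $K_0(f,M)=B(f,M)=\emptyset$.

Let $W$ be a lift with finite fibers. It is a covering of $M$, so each of its components is Nash diffeomorphic to $X$. On one such component, $1+\|z\|^2$ defines a Nash control function $\rho$ on $X$. Suppose that $0\notin K_\infty(\widetilde f,W)$. By Lemma 2.2, the level sets $X_0\cap\{\rho=r\}$ and $X_t\cap\{\rho=r\}$ are then diffeomorphic for small $t>0$ and all large $r$.

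On a fixed Nash manifold, the high level sets of any two Nash control functions are diffeomorphic (compare [31]). Indeed, both functions eventually have positive derivative along any semi-algebraic curve tending to infinity. By curve selection, their convex combinations have no critical points outside a common compact set, and Ehresmann's theorem applies.

Comparing $\rho$ with $1+1/u_0$ on $X_0$, and with $1+1/u_1$ on $X_t$, we conclude that $L$ and $L'$ are diffeomorphic. This is a contradiction. ∎

**Remark 4.6** Theorems 3.5(ii) and 4.5 do not decide whether exact lifts with finite fibers always exist for $5\le d\le8$.

## References

[1] Rabier P J, Ehresmann fibrations and Palais-Smale conditions for morphisms of Finsler manifolds, *Ann. of Math.*, 1997, **146**: 647–691.

[2] Kurdyka K, Orro P, and Simon S, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.*, 2000, **56**: 67–92.

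[3] Jelonek Z and Kurdyka K, Quantitative generalized Bertini-Sard theorem for smooth affine varieties, *Discrete Comput. Geom.*, 2005, **34**: 659–678.

[4] Safey El Din M, Computing the global optimum of a multivariate polynomial over the reals, *Proceedings of ISSAC'08*, ACM, 2008, 71–78.

[5] Greuet A and Safey El Din M, Probabilistic algorithm for polynomial optimization over a real algebraic set, *SIAM J. Optim.*, 2014, **24**: 1313–1343.

[6] Wang C, Yang Z H, and Zhi L, Global optimization of polynomials over real algebraic sets, *J. Syst. Sci. Complex.*, 2019, **32**: 158–184.

[7] Tibăr M and Zaharia A, Asymptotic behaviour of families of real curves, *Manuscripta Math.*, 1999, **99**: 383–393.

[8] Păunescu L and Zaharia A, On the Łojasiewicz exponent at infinity for polynomial functions, *Kodai Math. J.*, 1997, **20**: 269–274.

[9] Némethi A and Zaharia A, On the bifurcation set of a polynomial function and Newton boundary, *Publ. Res. Inst. Math. Sci.*, 1990, **26**: 681–689.

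[10] Tibăr M, Regularity at infinity of real and complex polynomial functions, *Singularity Theory*, London Math. Soc. Lecture Note Ser. 263, 1999, 249–264.

[11] Dias L R G and Tibăr M, Detecting bifurcation values at infinity of real polynomials, *Math. Z.*, 2015, **279**: 311–319.

[12] Joiţa C and Tibăr M, Bifurcation values of families of real curves, arXiv:1403.4808.

[13] Dias L R G, Joiţa C, and Tibăr M, Atypical points at infinity and algorithmic detection of the bifurcation locus of real polynomials, arXiv:2004.08099.

[14] Ishikawa M and Nguyen T T, Atypical values at infinity of real polynomial maps with 2-dimensional fibers, arXiv:2404.12709.

[15] Lê D T and Ramanujam C P, The invariance of Milnor's number implies the invariance of the topological type, *Amer. J. Math.*, 1976, **98**: 67–78.

[16] King H C, Topological type in families of germs, *Invent. Math.*, 1980, **62**: 1–13.

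[17] Shiota M, Classification of Nash manifolds, *Ann. Inst. Fourier*, 1983, **33**(3): 209–232.

[18] Meigniez G, Submersions, fibrations and bundles, *Trans. Amer. Math. Soc.*, 2002, **354**: 3771–3787.

[19] Bochnak J, Coste M, and Roy M F, *Real Algebraic Geometry*, Springer, 1998.

[20] Shiota M, *Nash Manifolds*, Lecture Notes in Math. 1269, Springer, 1987.

[21] Coste M and Shiota M, Nash triviality in families of Nash manifolds, *Invent. Math.*, 1992, **108**: 349–368.

[22] Fukui T, Koike S, and Shiota M, Modified Nash triviality of a family of zero-sets of real polynomial mappings, *Ann. Inst. Fourier*, 1998, **48**: 1395–1440.

[23] Mostowski T, Some properties of the ring of Nash functions, *Ann. Scuola Norm. Sup. Pisa* (4), 1976, **3**: 245–266.

[24] Kwun K W and Szczarba R H, Product and sum theorems for Whitehead torsion, *Ann. of Math.*, 1965, **82**: 183–190.

[25] Kervaire M, Le théorème de Barden-Mazur-Stallings, *Comment. Math. Helv.*, 1965, **40**: 31–42.

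[26] Hempel J, *3-Manifolds*, Ann. of Math. Studies 86, Princeton University Press, 1976.

[27] Morgan J and Tian G, *Ricci Flow and the Poincaré Conjecture*, Amer. Math. Soc., 2007.

[28] Stallings J, On infinite processes leading to differentiability in the complement of a point, *Differential and Combinatorial Topology*, Princeton University Press, 1965, 245–254.

[29] Andradas C, Bröcker L, and Ruiz J M, *Constructible Sets in Real Geometry*, Springer, 1996.

[30] Milnor J, Two complexes which are homeomorphic but combinatorially distinct, *Ann. of Math.*, 1961, **74**: 575–590.

[31] Durfee A H, Neighborhoods of algebraic sets, *Trans. Amer. Math. Soc.*, 1983, **276**: 517–530.
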